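# Identifying Confounded Noisy-OR Models by Reweighting

Claude

*Autonomous unpublished manuscript*

## Abstract

Hyttinen, Eberhardt and Hoyer (2011) showed that an acyclic noisy-OR model with arbitrarily dependent disturbances is determined by passive observations and experiments, provided that for every ordered pair of variables some experiment randomizes the first but not the second. We give a shorter constructive proof. It rests on one identity: reweighting the samples in which a variable is off imitates an intervention that switches it off. Both the link probabilities and the disturbance distribution follow from this identity, with no need to recover a causal order, block paths, or establish context specific independencies. The proof also covers negative causes, as well as disturbance distributions for which the original formulas are undefined.

## 1 INTRODUCTION

Randomizing one variable reveals its total effect on the others, even in the presence of hidden common causes. To predict the outcome of interventions on several variables, one needs to know how that effect divides among the direct and indirect routes. In general, small experiments do not settle this, so it is natural to ask for parametric families in which they do.

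For linear models, Hyttinen et al. (2010) gave an answer in terms of the *pair condition*: for every ordered pair of distinct variables, some experiment randomizes the first and only observes the second. Hyttinen et al. (2011, Theorem 1) showed that this condition, together with passive observations, also identifies binary noisy-OR models with latent confounding. Their proof has four parts. It recovers a causal order from experimental dependencies, which requires attention to paths that cancel or are cut by an intervention. It obtains the links between consecutive variables from the causal power formula (Cheng, 1997; Glymour, 1998). It obtains the other links by conditioning on all intermediate variables being zero, using context specific independence to show that this introduces no bias. Finally, it shows that a $2^n\times 2^n$ matrix relating disturbances to observations is invertible. We know of no other proof of the theorem. The related results of Feng and Chen (2021) concern passive data on a known graph, under particular patterns of confounding.

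Here we replace these ingredients by a single reweighting identity, proved directly from the structural equations. For each of the $n$ variables, the identity gives a rule for improving a guess at the incoming link probabilities. Every application of the rule corrects one more coordinate, so $n-1$ applications give the exact answer. We never need to know which coordinate was corrected, and hence never need to find the causal order. The same identity then expresses the disturbance distribution as an average over the passive data.

The tools have precedents. Our weights have the form used in multiplicative structural mean models (Robins, 1994; Mullahy, 1997; see Clarke et al., 2015), with $1-X_j$ as the outcome. Dividing out a mechanism to imitate an intervention is the idea behind inverse probability weighting and the fixing operation of Richardson et al. (2023). Considering the causally last variable with a wrong coefficient is a device used for linear models by Peters et al. (2016), and finite termination of an iteration on a triangular system is familiar from the Jacobi method. Probabilities of all-zero events are a standard tool for noisy-OR networks (Heckerman, 1989; Halpern and Sontag, 2013). Our contribution is to combine these ideas into a short proof, which uses none of the cited results.

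Section 2 defines the model and Section 3 contains the entire proof. Sections 4 and 5 record its consequences for learning and for negative causes. Appendix A works through an example.

## 2 NOISY-OR MODEL AND EXPERIMENTS

We use the model of Hyttinen et al. (2011).

**Definition 1** *A* noisy-OR model with latent confounding *consists of a directed acyclic graph on binary variables $X=(X_1,\dots,X_n)$ and the equations*

$$X_j := E_j\vee\bigvee_{k\in\mathrm{Pa}(j)}(B_{kj}\wedge X_k). \tag{1}$$

*The binary disturbances $E=(E_1,\dots,E_n)$ may have any joint distribution. The binary links $B_{kj}$ and the vector $E$ are mutually independent, and $b_{kj}=P(B_{kj}=1)\in(0,1)$.*

We put $b_{kj}=0$ for absent edges, so that the link probabilities also encode the graph, and we write $q_{kj}=1-b_{kj}>0$.

An experiment on $I\subseteq\{1,\dots,n\}$ replaces the equation of each $X_i$, $i\in I$, by a coin flip. Each coin takes both values with positive probability and is independent of all the other coins, links and disturbances. We write $P_I$ and $\mathbb E_I$ for probability and expectation in this experiment, with $I=\emptyset$ denoting passive observation. A parameter is *identified* if it is determined by the distributions of $X$ in the available experiments. Neither the graph nor a causal order is given.

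One degenerate case must be set aside in any proof. If $P(E_j=0)=0$, then $X_j=1$ whenever it is not randomized, and the links into $X_j$ affect no distribution at all. We call such a variable *stuck*. The original statement leaves this exception implicit: its formulas for those links divide by zero. (Feng and Chen (2021) note the same exception for independent disturbances.) We make no other restriction on the disturbances.

## 3 IDENTIFIABILITY

Suppose we have the passive distribution and a set of experiments satisfying the pair condition. We first prove the reweighting identity, and then apply it once to the links and once to the disturbances. The weights are

$$w_j(x)=(1-x_j)\prod_{k\ne j}q_{kj}^{-x_k}. \tag{2}$$

**Step 1.** Fix an experiment $I$ and a set $S$ disjoint from $I$. Let $Y$ be generated from the same coins, links and disturbances as $X$, but with the equation of each $j\in S$ replaced by $Y_j:=0$. We claim that for every function $f$,

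$$\mathbb E_I\Big[f(X)\prod_{j\in S}w_j(X)\Big]=\mathbb E_I\big[f(Y)\,\mathbf 1\{E_S=0\}\big]. \tag{3}$$

On either side, only configurations $x$ with $x_S=0$ contribute, so fix such an $x$. An acyclic system has a unique solution, and hence $X=x$ exactly when $x$ satisfies all $n$ equations. It satisfies the equations outside $S$ exactly when $Y=x$. It satisfies those in $S$ exactly when $E_S=0$ and every link $B_{kj}$ with $j\in S$ and $x_k=1$ is off. The links into $S$ are not used to generate $Y$, so they are independent of $(Y,E)$. Therefore

$$P_I(X=x)=P_I(Y=x,\ E_S=0)\prod_{j\in S}\prod_{k\ne j}q_{kj}^{x_k}.$$

Dividing by the double product, multiplying by $f(x)$ and summing gives (3).

In particular, taking $I=\emptyset$, $S=\{j\}$ and $f=1$ shows that $X_j$ is stuck exactly when $P_\emptyset(X_j=0)=0$. We can thus recognize the stuck variables.

**Step 2.** Fix a variable $X_j$ that is not stuck. For each $i\ne j$, the pair condition supplies an experiment $I_i$ that randomizes $X_i$ but not $X_j$. Given any positive vector $\theta=(\theta_k)_{k\neq j}$, regarded as a guess at $(q_{kj})_{k\ne j}$, define a new guess $T(\theta)$ by

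$$T_i(\theta)=\frac{m_i(1)}{m_i(0)},\qquad m_i(a)=\mathbb E_{I_i}\Big[(1-X_j)\prod_{k\ne i,j}\theta_k^{-X_k}\ \Big|\ X_i=a\Big]. \tag{4}$$

The map $T$ depends only on the observed distributions. When $X_i=a$, the quantity averaged in (4) equals $w_j(X)\,q_{ij}^{\,a}\prod_{k\ne i,j}(q_{kj}/\theta_k)^{X_k}$. Since $X_i$ and $Y_i$ are the same coin, (3) with $S=\{j\}$ gives

$$m_i(a)=q_{ij}^{\,a}\ \mathbb E_{I_i}\Big[\mathbf 1\{E_j=0\}\prod_{k\ne i,j}(q_{kj}/\theta_k)^{Y_k}\ \Big|\ Y_i=a\Big]. \tag{5}$$

This is positive because $P(E_j=0)>0$, so $T(\theta)$ is again a positive vector.

For the analysis only, list the coordinates in a causal order of the true model. Suppose that $\theta_k=q_{kj}$ for every $k$ after $i$. The product in (5) then involves only variables before $i$. These variables and $E_j$ are jointly independent of the coin $Y_i$. The expectation in (5) therefore does not depend on $a$, and

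$$T_i(\theta)=q_{ij}.$$

Thus, if the last $t\ge0$ coordinates of $\theta$ are correct, the last $t+1$ coordinates of $T(\theta)$ are correct. After $n-1$ applications, all of them are:

$$(q_{kj})_{k\ne j}=T^{\,n-1}(1,\dots,1). \tag{6}$$

**Step 3.** Every weight $w_j(X)$ can now be evaluated on the passive data. It is zero if $X_j$ is stuck, and is otherwise given by (2) and (6). Taking $I=\emptyset$ and $f=1$ in (3) gives, for every $S$,

$$P(E_S=0)=\mathbb E_\emptyset\Big[\prod_{j\in S}w_j(X)\Big]. \tag{7}$$

These numbers are the values of the joint distribution function of the binary vector $E$, so they determine its distribution by inclusion–exclusion. ∎

We have proved the theorem of Hyttinen et al. (2011), with the degenerate case made explicit:

**Theorem 1** *Consider a noisy-OR model with latent confounding, observed passively and in a set of experiments satisfying the pair condition. If no variable is stuck, then the graph, all link probabilities and the joint distribution of the disturbances are identified. In general, everything is identified except the links into stuck variables, which have no effect in any experiment.*

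The experiments may randomize any number of variables at once, and faithfulness is not assumed. The distribution of $E$ need not have full support. In this last respect the argument goes further than the original one, which needs an effect and the intermediate variables before it to be zero simultaneously with positive probability (see Appendix A).

## 4 LEARNING

Like the original proof, ours is an algorithm: replace the expectations in (4) and (7) by sample averages. For a variable that is not stuck, the right side of (6) is a rational function of the observed probabilities, and by (5) none of its denominators vanishes at their true values. By continuity and the law of large numbers, the estimates of all identified link probabilities, and hence of the disturbance distribution, are consistent as the number of independent samples in every data set grows.

Each estimate in (4) uses all samples of the experiment in which $X_j=0$, whatever the values of the intermediate variables. The weights can be large, however, and we make no claim about accuracy at finite sample sizes.

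## 5 NEGATIVE CAUSES

Hyttinen et al. (2011) also allow $b_{kj}\in(-1,0)$. Such a link is on with probability $|b_{kj}|$ and enters (1) as $B_{kj}\wedge\neg X_k$. For either sign, the probability that the edge contributes nothing at the parent value $x_k$ is $c_{kj}\,q_{kj}^{x_k}$, where we now put

$$(c_{kj},\,q_{kj})=\begin{cases}(1,\ 1-b_{kj}) & \text{if } b_{kj}\ge0,\\[2pt] \big(1+b_{kj},\ 1/(1+b_{kj})\big) & \text{if } b_{kj}<0.\end{cases}$$

Divide the weight (2) by the constant $c_j=\prod_{k\ne j}c_{kj}$. In Step 1, the links into $S$ that must be off are now those whose input, $x_k$ or $\neg x_k$, equals 1. They are all off with probability $\prod_{j\in S}\big(c_j\prod_{k\neq j}q_{kj}^{x_k}\big)$, so (3) still holds. In Step 2, the right side of (5) gains the factor $c_j$, which cancels in the ratio (4). The same iteration (6) therefore returns the $q_{kj}$, and we read off

$$b_{kj}=1-q_{kj}\ \text{ if } q_{kj}\le1,\qquad b_{kj}=1/q_{kj}-1\ \text{ if } q_{kj}>1.$$

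This determines $c_j$ and the weights, and Step 3 is unchanged. Hence Theorem 1 also holds with negative causes of unknown location.

## 6 CONCLUSION

The identifiability of confounded noisy-OR models follows from two facts. When a variable is off, its incoming links contribute a product that can be divided out. When a variable is randomized, it is independent of the disturbances and of everything that precedes it. The first fact gives the identity (3), and the second makes the iteration (6) reach the true parameters. Our termination argument relies on acyclicity, and we leave open whether a similar iteration identifies cyclic models.

### References

Cheng, P. W. (1997). From covariation to causation: A causal power theory. *Psychological Review*, 104(2):367–405.

Clarke, P. S., Palmer, T. M., and Windmeijer, F. (2015). Estimating structural mean models with multiple instrumental variables using the generalised method of moments. *Statistical Science*, 30(1):96–117.

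Feng, S. and Chen, W. (2021). Causal inference for influence propagation: Identifiability of the independent cascade model. arXiv:2107.04224.

Glymour, C. (1998). Learning causes: Psychological explanations of causal explanation. *Minds and Machines*, 8:39–60.

Halpern, Y. and Sontag, D. (2013). Unsupervised learning of noisy-or Bayesian networks. In *UAI 2013*. arXiv:1309.6834.

Heckerman, D. (1989). A tractable inference algorithm for diagnosing multiple diseases. In *UAI 1989*.

Hyttinen, A., Eberhardt, F., and Hoyer, P. O. (2010). Causal discovery for linear cyclic models with latent variables. In *PGM 2010*.

Hyttinen, A., Eberhardt, F., and Hoyer, P. O. (2011). Noisy-OR models with latent confounding. In *UAI 2011*. arXiv:1202.3735.

Mullahy, J. (1997). Instrumental-variable estimation of count data models: Applications to models of cigarette smoking behavior. *Review of Economics and Statistics*, 79(4):586–593.

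Peters, J., Bühlmann, P., and Meinshausen, N. (2016). Causal inference by using invariant prediction: Identification and confidence intervals. *Journal of the Royal Statistical Society, Series B*, 78(5):947–1012.

Richardson, T. S., Evans, R. J., Robins, J. M., and Shpitser, I. (2023). Nested Markov properties for acyclic directed mixed graphs. *Annals of Statistics*, 51(1):334–361.

Robins, J. M. (1994). Correcting for non-compliance in randomized trials using structural nested mean models. *Communications in Statistics: Theory and Methods*, 23(8):2379–2412.

## A DETAILS OF AN EXAMPLE

Take the edges $X_1\to X_2$, $X_1\to X_3$ and $X_2\to X_3$, each with link probability $1/2$. Let $E_1=0$, and let $(E_2,E_3)$ equal $(0,0)$, $(1,0)$ and $(0,1)$ with probabilities $s/2$, $(1-s)/2$ and $1/2$, where $0\le s\le1$. No variable is stuck. We recover the links into $X_3$ from single-variable experiments.

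When $X_2$ is randomized, $X_1=0$ and $P_{\{2\}}(X_3=0\mid X_2=a)=2^{-1-a}$. Hence $T_2(\theta)=1/2$ for every $\theta$. When $X_1$ is randomized, the conditional probabilities are:

| | $X_2=0,\ X_3=0$ | $X_2=1,\ X_3=0$ |
|---|---|---|
| given $X_1=0$ | $s/2$ | $(1-s)/4$ |
| given $X_1=1$ | $s/8$ | $(2-s)/16$ |

Substituting in (4) gives

$$T_1(\theta)=\frac{2s\theta_2+2-s}{8s\theta_2+4-4s},$$

and the iteration reaches the true values within two rounds:

$$(1,1)\ \mapsto\ \Big(\frac{2+s}{4+4s},\ \frac12\Big)\ \mapsto\ \Big(\frac12,\ \frac12\Big).$$

At $s=0$, the event $X_2=0$ forces $X_3=1$. The conditional causal power that Hyttinen et al. (2011, Equation 7) use for $b_{13}$ is then $0/0$, while the calculation above remains valid.
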